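# Optimal Identification of Direct Interactions in Networks with Latent Nodes via Infinite-Order Auto-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network is driven by unrecorded Gaussian noise at its measured, or *manifest*, nodes and contains $n_l$ passive *latent* nodes. We determine how much data is needed to tell direct interactions from latent-mediated ones. For a fixed number of manifest nodes and bounded gain, but with no stability margin, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}+n_l/\varepsilon)$ samples. The optimal estimator has no model order to select: it is a least-squares auto-regression of infinite order on a fixed number of zero-padded data segments. With slowly many segments and $N$ samples, its normalized error is asymptotically standard normal, uniformly over networks, when $n_l=o(\sqrt N)$. No estimator has this property otherwise. We also identify network structures that are easier. Undirected networks take $\Theta(\varepsilon^{-2})$ samples, however many nodes are latent. An acyclic latent subnetwork adds only its depth, up to logarithmic factors.

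## I. Introduction

A central question in the analysis of multichannel recordings is whether one measured node acts on another directly or through unmeasured intermediaries. Nozari, Zhao and Cortés [1] showed that auto-regressive (AR) models answer it when the latent nodes receive no input. The first AR coefficient is the matrix of direct interactions, and the later ones collect the latent paths of each length. Their guarantees let the data length tend to infinity first, and then require a model order that is large compared with the slowest latent time constant. They leave open how sensitive estimation is to latent nodes, and which network structures are easy or hard to identify.

Both questions concern finite records. Since the latent subnetwork is unknown, it may well remember for longer than the experiment lasts. We show that the manifest transfer function cannot then be learned in the $H_\infty$ norm, but that the direct interactions can, and we find the cost of doing so.

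#### Literature review

Identifiability with latent nodes is studied in [2]–[4]. The classical theory of long auto-regressions [5], [6] gives asymptotic normality when the order $\tau$ satisfies $\tau^3=o(N)$ and the neglected coefficients sum to $o(N^{-1/2})$. Finite-sample analyses of such regressions [7], [8] likewise depend on the decay rate of the optimal predictor. None of these guarantees is uniform even over networks with one latent node. The work [9] reduces the dependence on memory when the inputs are recorded, and [10] does so for prediction when the predictor has real poles. The work [11] recovers the observed block of a symmetric network when noise drives all the nodes.

The closest precedent for our estimator is the use of an inconsistent periodogram to estimate the innovation variance of a scalar series [12], [13], or the determinant of the innovation covariance of a vector series [14]. These quantities are integrals of a logarithm, which turns multiplicative noise into an additive constant. Interactions between nodes are entries of a *matrix* spectral factor, for which there is no such formula. Factorizing an estimated spectrum is common in neuroscience [15], [16], but we know of no optimality theory for it, nor of an analysis when the spectral estimate is inconsistent.

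Our rate resembles the rate for one coefficient of a sparse regression [17], without its logarithm. Our treatment of acyclic networks adapts online decorrelation [18]; see also [19]. Our lower bound uses the maximally flat filter of [20].

#### Statement of contributions

Our first contribution is an estimator whose error is $O(N^{-1/2}+\mu/N)$ on every network of bounded gain. Here $\mu$ is the sum of the Hankel singular values of the manifest transfer function. The estimator uses no information about the latent subnetwork.

Our second contribution is a matching lower bound, which already applies to deciding whether one direct edge exists. Together with an estimator for acyclic latent subnetworks, this gives the following classification (Theorem V.3).

| Network class | Samples for accuracy $\varepsilon$ |
|---|---|
| Undirected, any number of latent nodes | $\Theta(\varepsilon^{-2})$ |
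| Acyclic latent subnetwork of depth $\tau_{22}$, any number of latent nodes | $\varepsilon^{-2}+\tau_{22}$, up to logarithms in the second term |
| Arbitrary topology, $n_l$ latent nodes | $\Theta(\varepsilon^{-2}+n_l/\varepsilon)$ |

Finally, we show that uniformly standard normal estimates of the direct interactions exist exactly when $n_l=o(\sqrt N)$.

#### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $|\cdot|$ for the Euclidean norm, and $\rho(\cdot)$ for the spectral radius. An integral without limits is an average over $z=e^{\mathrm i\omega}$ on the unit circle. For a matrix function $Z$, let $\|Z\|_2^2=\int\|Z\|_F^2$ and $\|Z\|_\infty=\sup_{|z|=1}\|Z(z)\|$. The space $\mathbb H^2$ consists of the series $Z=\sum_{j\ge0}Z_jz^j$, of the size required by the context, with $\|Z\|_2<\infty$. We set $[Z]_r=\sum_{j\le r}Z_jz^j$.

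The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the parameters $m,\kappa,r$ introduced below. We write $a\asymp b$ if also $b\lesssim a$.

## II. Problem formulation

Following [1], consider a network with $m\ge2$ manifest nodes and $n_l$ passive latent nodes,
$$
x(k+1)=Ax(k)+C^Tw(k+1),\qquad y(k)=Cx(k),
$$
where
$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad C=[\,I_m\ \ 0\,].
$$
The data are $y(1),\dots,y(N)$. The input $w$ is not recorded.

**Assumption II.1.** We have $\rho(A)<1$ and $\rho(A_{22})<1$. The vectors $w(k)$ are independent $\mathcal N(0,I_m)$, and $x$ is stationary.

With $z$ denoting the unit delay, $y=H(z)w$, where $H(z)=C(I-zA)^{-1}C^T$. Up to one delay, this is the manifest transfer function of [1]. Taking a Schur complement,
$$
G(z):=H(z)^{-1}=I-\sum_{i\ge0}\tilde A_iz^{i+1},\qquad \tilde A_0=A_{11},\quad \tilde A_i=A_{12}A_{22}^{i-1}A_{21}\ \ (i\ge1).
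$$
Thus $\tilde A_0$ holds the direct interactions, and $\tilde A_i$ those that take $i$ steps through latent nodes. Both $H$ and $G$ are analytic on the closed unit disk, so the *gain* $\max\{\|H\|_\infty,\|G\|_\infty\}$ is finite.

Fix $\kappa\ge2$ and an integer $r\ge1$. From now on, every network satisfies Assumption II.1 and has gain at most $\kappa$. This restricts neither $n_l$ nor the distance of $\rho(A)$ and $\rho(A_{22})$ from $1$. We consider three classes:

- $\mathcal G(n_l)$, the networks with at most $n_l$ latent nodes;
- $\mathcal U$, the undirected networks, for which $A=A^T$;
- $\mathcal A(\tau_{22})$, for $\tau_{22}\ge1$, the networks with $A_{22}^{\tau_{22}}=0$.

The last class covers acyclic latent subnetworks whose paths have at most $\tau_{22}$ nodes.

**Problem II.2 (Sample complexity of direct and latent interactions).** For a class $\mathcal C$, find the least $N$, denoted $N^\star(\mathcal C,\varepsilon)$, for which some estimator satisfies
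$$
\max_{0\le i<r}\|\hat A_i-\tilde A_i\|\le\varepsilon
$$
with probability at least $0.9$ on every network in $\mathcal C$.

Thresholding such an estimate at $\varepsilon$ separates absent interactions from those of strength above $2\varepsilon$, at each of the first $r$ path lengths.

**Remark II.3 (The $H_\infty$ objective cannot be met uniformly).** For $\theta\in(0,1)$, the function $h(z)=1+\tfrac12\theta z/(1-(1-\theta)z)$ has gain at most $2$ and is realized with one latent node (Lemma V.1). As $\theta\to0$, the law of $N$ samples tends to that of white noise, whereas $\|h-1\|_\infty=1/2$. Hence no finite $N$ guarantees a small $H_\infty$ error. □

## III. Identification via infinite-order least squares

In this section we define the estimator, bound its bias and variance, and find its limiting distribution. The latent nodes enter only through
$$
\mu:=\|\Gamma\|_1,\qquad \Gamma=[H_{i+j-1}]_{i,j\ge1}.
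$$

### A. The estimator

Choose $K\ge m+4$. The value $K=m+4$ suffices for the optimal rate. For $N\ge2K$, put $L=\lfloor N/(2K)\rfloor$ and $M=2KL$. Cut the first $M$ samples into $2K$ segments and pair them as real and imaginary parts. That is, let $Y(z)$ be the $m\times K$ polynomial matrix whose $b$-th column is
$$
\frac1{\sqrt M}\sum_{t=0}^{L-1}\Big(y\big((2b-2)L+t+1\big)+\mathrm i\,y\big((2b-1)L+t+1\big)\Big)z^t .
$$
The estimator is
$$
\hat G=\arg\min\big\{\|PY\|_2^2:\ P\in\mathbb H^2,\ P(0)=I_m\big\},\qquad \hat A_i=-\operatorname{Re}\hat G_{i+1}.\tag{1}
$$
By Parseval's identity, this is a least-squares AR fit of unlimited order to the zero-padded segments.

We use the matrix Fejér–Riesz theorem: a rational matrix function that is positive definite on the circle equals $\Phi\Phi^*$ there, with $\Phi$ and $\Phi^{-1}$ analytic on the closed disk. The factor $\Phi$ is unique up to a constant unitary matrix on the right. Lemma III.2 shows that this applies almost surely to $YY^*$. Since $\|PY\|_2=\|P\Phi\|_2\ge\|\Phi_0\|_F$, the solution of (1) is
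$$
\hat G=\Phi_0\Phi^{-1}=B_0B(z)^{-1},\qquad B(z):=\Phi(z)\Phi_0^*.\tag{2}
$$
Computing the estimate therefore takes one spectral factorization, for example by the method of [16].

For fixed $K$, the matrix $YY^*$ is not a consistent estimate of the spectrum. The reason (1) works is the following. Let $U$ be built from $w$ as $Y$ is built from $y$. If $Y$ were exactly $HU$, then $\hat GH$ would be the estimate (1) computed from $U$, whose law does not involve the network. Only the ends of the segments make $Y$ differ from $HU$.

### B. Auxiliary results

We regard $\mathbb H^2$ as a real Hilbert space. Write $Y=\mathcal M_1w$ and $HU=\mathcal M_0w$, where $\mathcal M_0,\mathcal M_1$ are finite-rank operators on $\ell^2(\mathbb Z;\mathbb R^m)$ applied to the white sequence $w$. Their ranges span a finite-dimensional space $\mathcal V$ of rational functions without poles in the closed disk. The covariance operators of $HU$ and $Y$ are $\Sigma_0=\mathcal M_0\mathcal M_0^*$ and $\Sigma_1=\mathcal M_1\mathcal M_1^*$.

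**Lemma III.1 (Boundary effects have small trace norm).** We have $\|\Sigma_1\|\le\kappa^2/M$ and, for every bounded operator $Q$,
$$
\|\Sigma_1-\Sigma_0\|_1\le\frac{4\kappa\mu}{L},\qquad
\|\mathcal M_1^*Q\mathcal M_1-\mathcal M_0^*Q\mathcal M_0\|_1\le\frac{4\kappa\mu}{L}\|Q\|.
$$

*Proof.* Let $\mathcal H$ be convolution with $H$. Since $\|\mathcal H\|\le\kappa$, both $\mathcal M_0$ and $\mathcal M_1$ have norm at most $\kappa/\sqrt M$.

Let $\Pi_s$ be the projection onto times $k\ge s$. By causality,
$$
\Pi_s\mathcal H-\mathcal H\Pi_s=\Pi_s\mathcal H(I-\Pi_s),
$$
which is $\Gamma$ up to relabeling. A segment has projection $\Pi=\Pi_s-\Pi_{s+L}$. Up to a common isometry and the factor $M^{-1/2}$, it contributes $\Pi\mathcal H$ to $\mathcal M_1$ and $\mathcal H\Pi$ to $\mathcal M_0$. Summing over the $2K$ segments gives $\|\mathcal M_1-\mathcal M_0\|_1\le4K\mu/\sqrt M$. Both bounds follow by replacing one factor at a time. ∎

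Let $U'$ be a copy of $U$ independent of $Y$, and put $Y_s=\sqrt s\,Y+\sqrt{1-s}\,HU'$ for $s\in[0,1]$.

**Lemma III.2 (Moments at each frequency).** Uniformly in $s$, $K$, $L$ and $|z|=1$, each fixed moment of $\|Y_s(z)\|_F$ and of $\|Y_s\|_2$ is bounded, and
$$
\mathbb E\|(Y_s(z)Y_s(z)^*)^{-1}\|^4\lesssim1,\qquad \mathbb E\operatorname{tr}(U(z)U(z)^*)^{-1}\le\frac{mK}{K-m}.
$$
Almost surely, $YY^*$ and $UU^*$ are positive definite on the whole circle.

*Proof.* The covariance of $(y(1),\dots,y(M))$ lies between $\kappa^{-2}I$ and $\kappa^2I$. Hence $\mathbb E\|Y_s(z)\|_F^2\le m\kappa^2$, and Gaussianity bounds the positive moments.

The entries of $U(z)$ are independent circular complex Gaussians of variance $1/K$. Let $X=U(z)+\Xi$ with $\Xi$ deterministic. Then $\operatorname{tr}(XX^*)^{-1}=\sum_qd_q^{-2}$, where $d_q$ is the distance from row $q$ to the span of the other rows.

Condition on the other rows. Their orthogonal complement has dimension at least $K-m+1$. Shifting a centered Gaussian cannot increase the probability of a centered ball (Anderson's inequality). Thus $Kd_q^2$ stochastically dominates a Gamma variable of shape $K-m+1$, and
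$$
\mathbb Ed_q^{-2}\le\frac K{K-m},\qquad \mathbb Ed_q^{-8}\le\Big(\frac K{K-m-3}\Big)^4\le(m+4)^4 .
$$

For $s\le1/2$, we have $Y_s(z)=\sqrt{1-s}\,H(z)(U'(z)+\Xi)$ with $\Xi$ independent of $U'$. For $s\ge1/2$, the lower covariance bound shows that $Y_s(z)$ has the law of $\kappa^{-1}\sqrt s\,(U(z)+\Xi)$ with $\Xi$ independent of $U$. Conditioning on $\Xi$ proves the inverse moment bounds.

Finally, suppose $Y(z_0)$ is rank deficient. Then $\|(YY^*)^{-1}\|$ grows at least like $|z-z_0|^{-2}$ near $z_0$ and is not integrable. This event has probability zero, because the expected integral is finite. The same argument applies to $U$. ∎

We next express $B_0,\dots,B_r$ through minimum values, which are easier to control than minimizers. For a complex $1\times m$ polynomial $a$ of degree at most $r$, define
$$
F_a(Y)=\inf\big\{\|\varphi Y\|_2^2:\ \varphi\in a+z^{r+1}\mathbb H^2\big\}.
$$
If $YY^*=\Phi\Phi^*$, then $\varphi\Phi$ ranges over $[a\Phi]_r+z^{r+1}\mathbb H^2$. Therefore
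$$
F_a(Y)=\|[a\Phi]_r\|_2^2,\quad\text{attained at}\quad\varphi=[a\Phi]_r\Phi^{-1}.\tag{3}
$$
This is a Hermitian form in $a$. Polarizing it with $a=z^{r-j}e_q^T$ and $a'=z^re_p^T$ gives
$$
B_j(q,p)=\frac14\sum_{k=0}^3\mathrm i^kF_{a+\mathrm i^ka'}(Y),\qquad 0\le j\le r.\tag{4}
$$
It thus suffices to study $F_a$ when $\|a\|_\infty\le2$, which we assume from now on. Put $\bar a=[aH]_r$.

**Lemma III.3 (Without boundary effects, overfitting only rescales).** Let $B^\circ$ be the function $B$ in (2) computed from $HU$. There is $\alpha\in[1-m/K,1]$ such that
$$
\mathbb EB_j^\circ=\alpha H_j\quad(j\ge0),\qquad \mathbb EF_a(HU)\ge\alpha\|\bar a\|_2^2 .
$$

*Proof.* Let $\Psi$ be a spectral factor of $UU^*$. The products $\Psi_i\Psi_j^*$ do not depend on its choice, and they are integrable because $\|\Psi\|_2=\|U\|_2$.

The law of $U$ is invariant under $U(z)\mapsto U(e^{\mathrm i\vartheta}z)$, which multiplies $\Psi_i\Psi_j^*$ by $e^{\mathrm i(i-j)\vartheta}$. Hence $\mathbb E\Psi_i\Psi_j^*=0$ for $i\ne j$. The law is also invariant under left multiplication by constant unitary matrices, so $\mathbb E\Psi_0\Psi_0^*=\alpha I$ for a scalar $\alpha$.

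By Parseval's identity,
$$
\Psi_0\Psi_0^*\preceq\int UU^*,\qquad(\Psi_0\Psi_0^*)^{-1}\preceq\int(UU^*)^{-1}.
$$
The first inequality gives $\alpha\le1$. The second, with Jensen's inequality and Lemma III.2, gives $m/\alpha\le mK/(K-m)$.

Since $H$ and $H^{-1}$ are analytic on the closed disk, $H\Psi$ is a spectral factor of $(HU)(HU)^*$. Thus $B_j^\circ=\sum_{i\le j}H_{j-i}\Psi_i\Psi_0^*$, which has mean $\alpha H_j$. By (3),
$$
F_a(HU)=\sum_{j\le r}\Big|\sum_{i\le j}\bar a_{j-i}\Psi_i\Big|^2 .
$$
The cross terms have mean zero, and keeping the terms with $i=0$ gives the last claim. ∎

To differentiate $F_a$, we regularize it. For $\eta\in(0,1]$ and $Y\in\mathcal V$, let $S=YY^*+\eta I$. Let $F^\eta(Y)$ be the minimum of $\int\varphi S\varphi^*$ over $\varphi\in a+z^{r+1}\mathbb H^2$. Taking $\varphi=a$ shows that $F^\eta(Y)\le4(\|Y\|_2^2+1)$. Also, $F^\eta\downarrow F_a$ as $\eta\downarrow0$.

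The next bounds involve $S^{-1}$ only under an integral, never through its supremum. This is what allows $K$ to stay fixed and keeps logarithms out of the rate.

**Lemma III.4 (Derivative bounds).** The function $F^\eta$ is smooth on $\mathcal V$. Let $\varphi$ be the minimizer and put $\varpi(z)=(r+1)F^\eta(Y)\|S(z)^{-1}\|$. On the circle,
$$
|\varphi Y|^2\le\varphi S\varphi^*\le(r+1)F^\eta(Y),\qquad|\varphi|^2\le\varpi.\tag{5}
$$
Moreover,
$$
\nabla F^\eta(Y)=\operatorname{proj}_{\mathcal V}(2\varphi^*\varphi Y),\qquad
|\nabla^2F^\eta(Y)[Z,Z]|\le8\int\varpi\|Z\|_F^2 .\tag{6}
$$

*Proof.* Formula (3) holds with $\Phi$ a spectral factor of $S$. Thus $\varphi\Phi$ is a polynomial of degree at most $r$ with squared norm $F^\eta(Y)$. The Cauchy–Schwarz inequality gives (5).

The minimizer is determined by
$$
\int\varphi S\chi^*=0\quad\text{for all }\chi\in z^{r+1}\mathbb H^2.\tag{7}
$$
This is a linear equation for $\varphi-a$. Its operator is bounded, is at least $\eta I$, and depends polynomially on $Y$. Hence $\varphi$ and $F^\eta$ are smooth.

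Differentiate along $Y+tZ$ at $t=0$, so that $\dot S=ZY^*+YZ^*$ and $\ddot S=2ZZ^*$. By (7), $\dot F^\eta=\int\varphi\dot S\varphi^*$, which gives the gradient. Differentiating (7) and taking $\chi=\dot\varphi$ gives $\int\varphi\dot S\dot\varphi^*=-\int\dot\varphi S\dot\varphi^*$. Consequently,
$$
\ddot F^\eta=2\|\varphi Z\|_2^2-2\int\dot\varphi S\dot\varphi^*,\qquad
\int\dot\varphi S\dot\varphi^*\le\int|\varphi\dot SS^{-1/2}|^2,
$$
where the inequality is Cauchy–Schwarz. Since $\|Y^*S^{-1/2}\|\le1$, (5) yields
$$
|\varphi\dot SS^{-1/2}|\le|\varphi|\,\|Z\|_F+|\varphi Y|\,\|Z\|_F\|S^{-1}\|^{1/2}\le2\varpi^{1/2}\|Z\|_F .
$$
So $\ddot F^\eta$ is a difference of two nonnegative terms, each at most $8\int\varpi\|Z\|_F^2$. ∎

### C. Finite-sample error

We use the Gaussian Poincaré inequality [21, Ch. 3] and the Gaussian interpolation formula [22, Sec. 7.2]. Let $X_0,X_1$ be independent centered Gaussian vectors in a Euclidean space, with covariances $\Sigma_0,\Sigma_1$. Let $F$ be smooth, with $F$, $\nabla F$ and $\nabla^2F$ of polynomial growth. Then
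$$
\operatorname{Var}F(X_1)\le\|\Sigma_1\|\,\mathbb E|\nabla F(X_1)|^2,\tag{8}
$$
$$
\mathbb EF(X_1)-\mathbb EF(X_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\Big[(\Sigma_1-\Sigma_0)\nabla^2F\big(\sqrt sX_1+\sqrt{1-s}X_0\big)\Big]ds.\tag{9}
$$

**Proposition III.5 (Bias and variance).** We have
$$
\operatorname{Var}F_a(Y)\lesssim\frac1M,\qquad|\mathbb EF_a(Y)-\mathbb EF_a(HU)|\lesssim\frac\mu L .
$$

*Proof.* Since $\|S^{-1}\|\le1/\eta$, Lemma III.4 shows that (8) and (9) apply to $F^\eta$.

We also have $\|S^{-1}\|\le\|(YY^*)^{-1}\|$. Evaluate $F^\eta$ and $\varpi$ at $Y_s$. Lemma III.2 and the Cauchy–Schwarz inequality give
$$
\mathbb E\varpi(z)\lesssim1,\qquad\mathbb E[F^\eta\varpi(z)]\lesssim1,
$$
uniformly in $z$, $s$ and $\eta$.

By (5) and (6), $\|\nabla F^\eta\|_2^2\le4(r+1)F^\eta\int\varpi$. Hence (8) and Lemma III.1 give $\operatorname{Var}F^\eta(Y)\lesssim1/M$.

By (6), $\mathbb E|\nabla^2F^\eta(Y_s)[Z,Z]|\lesssim1$ for every deterministic $Z\in\mathcal V$ with $\|Z\|_2=1$. Computing the trace in (9) in an orthonormal eigenbasis of $\Sigma_1-\Sigma_0$, we obtain
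$$
|\mathbb EF^\eta(Y)-\mathbb EF^\eta(HU)|\lesssim\|\Sigma_1-\Sigma_0\|_1\lesssim\mu/L .
$$
Now let $\eta\downarrow0$ and use dominated convergence. ∎

**Theorem III.6 (Error of infinite-order least squares).** There is $c>0$, depending only on $m,\kappa,r$, with the following property. If $\delta\in(0,1)$ and
$$
\varepsilon_N:=\frac1{\sqrt\delta}\Big(\frac1{\sqrt N}+\frac{K\mu}N\Big)\le c,
$$
then, with probability at least $1-\delta$, the estimator (1) satisfies
$$
\max_{0\le i<r}\|\hat A_i-\tilde A_i\|\lesssim\varepsilon_N .
$$

*Proof.* We have $M\ge N/2$ and $L\ge N/(4K)$. By (4), Lemma III.3 and Proposition III.5,
$$
\mathbb E\sum_{j\le r}\|B_j-\alpha H_j\|_F^2\lesssim\delta\varepsilon_N^2 .
$$
Markov's inequality gives $\max_{j\le r}\|B_j-\alpha H_j\|\lesssim\varepsilon_N$ with probability at least $1-\delta$.

By (2), $\hat G_1,\dots,\hat G_r$ are fixed polynomials in $B_0^{-1},B_1,\dots,B_r$. At $B_j=\alpha H_j$ these polynomials equal $G_1,\dots,G_r$. Since $H_0=I$, $\|H_j\|\le\kappa$ and $4/(m+4)\le\alpha\le1$, they are uniformly Lipschitz functions of $(B_0,\dots,B_r)$ on a ball of fixed radius about that point. Taking real parts completes the proof. ∎

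**Corollary III.7 (Arbitrary and undirected networks).** Let $K=m+4$ and $\varepsilon\le1/2$. The estimator (1) attains
$$
N^\star(\mathcal G(n_l),\varepsilon)\lesssim\varepsilon^{-2}+n_l/\varepsilon,\qquad N^\star(\mathcal U,\varepsilon)\lesssim\varepsilon^{-2}.
$$

*Proof.* The operator $\Gamma$ has rank at most $m+n_l$ and norm at most $\kappa$. Hence $\mu\le\kappa(m+n_l)$.

If $A=A^T$, then $\|A\|<1$ and $\Gamma=\mathcal OA\mathcal O^T$, where $\mathcal O$ has block rows $C,CA,CA^2,\dots$. Therefore
$$
\mu\le\|\mathcal O\|_F^2=\operatorname{tr}C(I-A^2)^{-1}C^T=\tfrac12\operatorname{tr}\big(H(1)+H(-1)\big)\le m\kappa .
$$
In both cases, apply Theorem III.6 with $\delta=0.1$. ∎

**Remark III.8 (Unknown input covariance).** If $w(k)$ has covariance $\Lambda\succ0$, the substitution $y\mapsto\Lambda^{-1/2}y$ conjugates both $G$ and $\hat G$ by $\Lambda^{-1/2}$. The same estimator therefore attains the same rates, with constants that also depend on the condition number of $\Lambda$. □

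### D. A test for direct interactions

When the number of segments grows slowly, the error has a limit law with no unknown parameters.

**Theorem III.9 (Uniform asymptotic normality).** Consider any sequence of networks indexed by $N$. Suppose that $K\to\infty$ and $K(1+\mu)=o(\sqrt N)$. Then $\sqrt N(\hat A_0-A_{11})$ converges in law to a matrix of independent $\mathcal N(0,1)$ entries.

*Proof.* The estimator does not depend on $r$, so take $r=1$. The function $\bar\varphi=\bar aG$ belongs to $a+z^{r+1}\mathbb H^2$ and satisfies $\|\bar\varphi\|_\infty\lesssim1$ and $\bar\varphi HU=\bar aU$. The mean absolute value of a quadratic form in $w$ is at most the trace norm of its operator. Hence Lemma III.1 gives
$$
\mathbb E\big|\|\bar\varphi Y\|_2^2-\|\bar aU\|_2^2\big|\lesssim\mu/L=o(N^{-1/2}).\tag{10}
$$

Let $D=\|\bar\varphi Y\|_2^2-F_a(Y)\ge0$. Since $\mathbb E\|\bar aU\|_2^2=\|\bar a\|_2^2$, Lemma III.3, Proposition III.5 and (10) give
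$$
\mathbb ED\lesssim1/K+\mu/L\to0 .
$$

We claim that $\operatorname{Var}D=o(1/N)$. In the notation of Lemma III.4, put $\psi=\bar\varphi-\varphi$ and $\zeta=\psi S\psi^*$. By (7),
$$
D^\eta:=\int\bar\varphi S\bar\varphi^*-F^\eta(Y)=\int\zeta .
$$
The gradient of $D^\eta$ is the projection onto $\mathcal V$ of $2\bar\varphi^*\psi Y+2\psi^*\varphi Y$. By (5), its squared norm is $\lesssim\int(1+\varpi)\zeta$.

Moreover, $\zeta\lesssim1+\|Y(z)\|_F^2+F^\eta(Y)$, so Lemma III.2 gives $\mathbb E\int(1+\varpi)^2\zeta\lesssim1$. By (8) and the Cauchy–Schwarz inequality,
$$
\operatorname{Var}D^\eta\lesssim M^{-1}(\mathbb ED^\eta)^{1/2}.
$$
Letting $\eta\downarrow0$ proves the claim.

The claim, (10) and Proposition III.5 together give
$$
F_a(Y)=\mathbb EF_a(HU)+\|\bar aU\|_2^2-\|\bar a\|_2^2+o_P(N^{-1/2}).
$$
Let $E_j=\int z^{-j}(UU^*-I)$, so that $E_0$ and $E_1$ are $O_P(N^{-1/2})$. Polarizing as in (4),
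$$
B_0=\alpha I+E_0+o_P(N^{-1/2}),\qquad B_1=\alpha H_1+H_1E_0+E_1+o_P(N^{-1/2}).
$$
Now $\hat A_0=\operatorname{Re}(B_1B_0^{-1})$, $H_1=A_{11}$ and $\alpha\to1$. Therefore
$$
\hat A_0-A_{11}=\operatorname{Re}E_1+o_P(N^{-1/2}).
$$

Finally, $\operatorname{Re}E_1=M^{-1}\sum w(k+1)w(k)^T$, summed over the $M-2K\sim N$ indices for which $k$ and $k+1$ lie in the same segment. The variables $w_q(k+1)w_p(k)$ are orthonormal. The central limit theorem for $1$-dependent sequences gives the result. ∎

Thus $\sqrt N\hat A_0(q,p)$ is a $z$-score for the hypothesis that node $p$ does not act directly on node $q$. Its validity does not depend on which latent paths join the two nodes or on how slowly they respond.

## IV. Faster identification for acyclic latent subnetworks

Here we remove the factor $1/\varepsilon$ from the cost of the latent nodes when they form no cycles. Let $A_{22}^{\tau_{22}}=0$ and put $\tau=\tau_{22}+r$. Then
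$$
y(k+1)=\Theta\,\xi(k)+w(k+1),
$$
where $\Theta=[\tilde A_0\ \cdots\ \tilde A_{\tau-1}]$ and $\xi(k)$ stacks $y(k),\dots,y(k-\tau+1)$. Since $I+\Theta\Theta^T=\int GG^*$, we have $\|\Theta\|\le\kappa$.

Starting at $k=\tau$, split time into consecutive blocks $\mathcal I_1,\dots,\mathcal I_J$ of lengths $W_1,\dots,W_J$. With $\gamma=1/(2\kappa^2)$, define
$$
R_j=\frac1{W_j}\sum_{k\in\mathcal I_j}\xi(k)\xi(k)^T,\qquad V_0=I,\qquad V_j=(I-\gamma R_j)V_{j-1},
$$
and
$$
\hat\Theta=\sum_{j=1}^J\frac\gamma{W_j}\sum_{k\in\mathcal I_j}y(k+1)\xi(k)^TV_{j-1}.\tag{11}
$$
As in [18], the weight on each observation depends only on earlier data. We let the block lengths decrease geometrically, which avoids a logarithm in the term $\varepsilon^{-2}$.

**Theorem IV.1 (Acyclic latent subnetworks cost only their depth).** For $\varepsilon\le1/2$ and suitable block lengths, the estimator (11) attains
$$
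N^\star(\mathcal A(\tau_{22}),\varepsilon)\lesssim\varepsilon^{-2}+\tau_{22}\log^2(\tau_{22}/\varepsilon).
$$

*Proof.* Put $\varrho=1-1/(4\kappa^4)$, and choose
$$
J=\lceil4\kappa^4\log(2\kappa/\varepsilon)\rceil,\qquad W_j=\big\lceil c_1\big(\varrho^j\varepsilon^{-2}+\tau\log(2\tau J)\big)\big\rceil,
$$
where $c_1$ is a large constant. The total length $\tau+\sum_jW_j$ obeys the stated bound.

Since $\gamma R_jV_{j-1}=V_{j-1}-V_j$, the sum in (11) telescopes:
$$
\hat\Theta-\Theta=-\Theta V_J+\sum_{j=1}^J\frac\gamma{W_j}\sum_{k\in\mathcal I_j}w(k+1)\xi(k)^TV_{j-1}.\tag{12}
$$
Let $\Omega$ be the event that $\tfrac12\kappa^{-2}I\preceq R_j\preceq2\kappa^2I$ for all $j$. By Lemma A.1 in the appendix, $\Pr(\Omega)\ge0.95$ when $c_1$ is large. On $\Omega$ we have $\|V_j\|\le\varrho^j$, so $\|\Theta V_J\|\le\varepsilon/2$.

Entry $(q,p)$ of the second term in (12) is $\sum_k\beta(k)w_q(k+1)$, where $\beta(k)=\gamma W_j^{-1}\xi(k)^TV_{j-1}e_p$ for $k\in\mathcal I_j$. The weight $\beta(k)$ is determined by time $k$. On $\Omega$,
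$$
\sum_k\beta(k)^2=\sum_j\frac{\gamma^2}{W_j}e_p^TV_{j-1}^TR_jV_{j-1}e_p\le v:=\sum_j\frac{\gamma\varrho^{2j-2}}{W_j}\lesssim\frac{\varepsilon^2}{c_1}.
$$
For every real $\lambda$, the variable $\exp\big(\lambda\sum_k\beta(k)w_q(k+1)-\tfrac12\lambda^2\sum_k\beta(k)^2\big)$ has mean one. Hence the probability that $\Omega$ holds and this entry exceeds $\varepsilon/(2m)$ in modulus is at most $2\exp(-\varepsilon^2/(8m^2v))$.

For large $c_1$, these probabilities sum to at most $0.05$ over the $m^2r$ entries of the first $r$ blocks. This proves the result. ∎

## V. Fundamental limits

In this section we show that the preceding rates cannot be improved, apart from the logarithms in Theorem IV.1. Each lower bound compares a network whose manifest nodes are mutually disconnected with one that has a direct edge. We write $\mathrm{TV}$ for the total variation distance between two laws of $N$ samples.

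**Lemma V.1 (From scalar filters to networks).** Let $h_0,h_1$ be real rational functions of degree at most $d$, with gain at most $2$, value $1$ at the origin, and no zeros or poles in the closed disk. There are two networks with $2d$ latent nodes and gain at most $2$ such that:

1. in the first, no path joins two distinct manifest nodes;
2. in the second, $|A_{11}(1,2)|=|h_0'(0)-h_1'(0)|/2$;
3. their $\mathrm{TV}$ equals that between the responses of $h_0$ and $h_1$ to scalar white noise.

If $1/h_0$ and $1/h_1$ are polynomials, degree $d+1$ is allowed and the networks belong to $\mathcal A(d)$.

*Proof.* Write $h=P/Q$ with $P(0)=Q(0)=1$. Then $1/h=1-h'(0)z-z^2R/P$ for a polynomial $R$ of degree less than $d$. A companion realization of dimension $d$ gives
$$
R/P=A_{12}(I-zA_{22})^{-1}A_{21},\qquad\det(I-zA_{22})=P .
$$
With $A_{11}=h'(0)$ we get $\det(I-zA)=Q$. So $h$ is realized by one manifest and $d$ latent nodes, with $A$ and $A_{22}$ stable. If $P=1$, the latent nodes form a path.

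Take the first network to be the disjoint union with $H=\operatorname{diag}(h_0,h_0,1,\dots,1)$. For the second, start from $\operatorname{diag}(h_0,h_1,1,\dots,1)$ and rotate the first two manifest coordinates by $\pi/4$. The rotation preserves the input law, the gain, and the output law of the first network. The three claims follow. ∎

We also need a Gaussian estimate. For $x\ge-1/2$ we have $x-\log(1+x)\le x^2$. The formula for Gaussian relative entropy and Pinsker's inequality then give
$$
\mathrm{TV}\big(\mathcal N(0,I+E),\mathcal N(0,I)\big)\le\tfrac12\|E\|_F\quad\text{when }E\succeq-\tfrac12I.\tag{13}
$$

The next construction uses $O(\nu)$ latent nodes to delay a frequency band of width proportional to $\nu/N$ for longer than the record lasts.

**Proposition V.2 (A direct edge that the data cannot reveal).** Let $\nu\le N$ be positive integers with $N8^{-\nu}\le10^{-5}$. There are two networks in $\mathcal G(8\nu)$ with $\mathrm{TV}\le N8^{-\nu}$ such that the first has no path between distinct manifest nodes, while the second has
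$$
|A_{11}(1,2)|\ge10^{-5}\,\nu/N .
$$

*Proof.* Put $\theta=\nu/(32N)\le1/32$, $\lambda=1-\theta$ and $b(z)=(z-\lambda)/(1-\lambda z)$. Define
$$
g=\sum_{j=\nu}^{2\nu}\binom{2\nu}{j}\Big(\frac{(1+b)^2}4\Big)^j\Big(-\frac{(1-b)^2}4\Big)^{2\nu-j}.
$$

*(i) Size of $g$.* On the circle write $b=e^{\mathrm i\vartheta}$. Then
$$
g=b^{2\nu}\Pr\big\{\mathrm{Bin}(2\nu,\cos^2(\vartheta/2))\ge\nu\big\}.
$$
Thus $|g|\le1$, and $|g|\ge1/2$ where $\operatorname{Re}b\ge0$. Since $|d\vartheta/d\omega|\le2/\theta$, that set has normalized measure at least $\theta/4$. Hence
$$
\int|g|^2\ge\theta/16.\tag{14}
$$
In the closed disk, $|1\pm b|\le2$ and $1+b=\theta(1+z)/(1-\lambda z)$. Therefore
$$
|g(z)|\le|1+b(z)|^{2\nu}\le\Big(\frac{2\theta}{|1-\lambda z|}\Big)^{2\nu}.\tag{15}
$$
On $|z|=1-8\theta$ this is at most $16^{-\nu}$. Cauchy's estimate gives, for $k\le N$,
$$
|g_k|\le16^{-\nu}e^{16\theta N}\le8^{-\nu}.\tag{16}
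$$

*(ii) The two filters.* The function $f=1+\tfrac12\operatorname{Re}g$ is even in $\omega$ and takes values in $[1/2,3/2]$. It is a trigonometric polynomial of degree at most $4\nu$ divided by $|1-\lambda z|^{8\nu}$. Hence $f=\sigma^2|h|^2$, where $h$ is real rational of degree at most $4\nu$, has no zeros or poles in the closed disk, and satisfies $h(0)=1$. Moreover,
$$
\log\sigma^2=\int\log f,\qquad h'(0)=\int\cos\omega\,\log f .
$$
The gain of $h$ is at most $\sqrt3$. Apply Lemma V.1 to $h_0(z)=h(z)$ and $h_1(z)=h(-z)$. The second network then has $|A_{11}(1,2)|=|h'(0)|$.

*(iii) The laws are close.* For either filter, $N$ samples have covariance $\sigma^{-2}(I+E)$ with $E\succeq-\tfrac12I$. By (16), $\|E\|_F\le N8^{-\nu}$. Now (13) and the triangle inequality give $\mathrm{TV}\le N8^{-\nu}$.

*(iv) The edge is large.* Let $\chi=f-1-\log f$, so that $(f-1)^2/3\le\chi\le(f-1)^2$. Since $g(0)$ is real, $\int(\operatorname{Re}g)^2\ge\tfrac12\int|g|^2$. By (14), $\int\chi\ge\theta/384$.

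Where $\cos\omega\le1/2$, we have $|1-\lambda z|^2\ge3/4$. There (15) gives $|g|\le6\theta^2$, and so $\chi\le9\theta^4$. Therefore
$$
-h'(0)=\int\chi\cos\omega-\frac{g_1}4\ \ge\ \frac\theta{768}-14\theta^4-\frac{8^{-\nu}}4\ \ge\ \frac\theta{2000}.
$$
The last step uses $\theta\le1/32$ and $8^{-\nu}\le32\cdot10^{-5}\theta$. Since $\theta/2000\ge10^{-5}\nu/N$, the proof is complete. ∎

We can now solve Problem II.2.

**Theorem V.3 (Sample complexity by network structure).** There is an absolute constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $n_l\ge0$ and $\tau_{22}\ge1$,
$$
N^\star(\mathcal G(n_l),\varepsilon)\asymp\frac1{\varepsilon^2}+\frac{n_l}\varepsilon,\qquad N^\star(\mathcal U,\varepsilon)\asymp\frac1{\varepsilon^2},
$$
$$
\frac1{\varepsilon^2}+\tau_{22}\ \lesssim\ N^\star(\mathcal A(\tau_{22}),\varepsilon)\ \lesssim\ \frac1{\varepsilon^2}+\tau_{22}\log^2\frac{\tau_{22}}\varepsilon .
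$$
The lower bounds hold already for testing $A_{11}(1,2)=0$ against $|A_{11}(1,2)|\ge3\varepsilon$.

*Proof.* The upper bounds are Corollary III.7 and Theorem IV.1. An estimator as in Problem II.2 yields a test that errs with probability at most $0.1$ under each hypothesis. Such a test cannot exist if two networks, one from each hypothesis, have $\mathrm{TV}<0.8$.

*The term $\varepsilon^{-2}$.* Take no latent nodes, and compare $A=0$ with $A=3\varepsilon(e_1e_2^T+e_2e_1^T)$. Both networks lie in all three classes. The second spectrum is uniformly within $O(\varepsilon)$ of $I$, so (13) gives $\mathrm{TV}\lesssim\varepsilon\sqrt N$.

*The term $n_l/\varepsilon$.* If $n_l\le1/\varepsilon$, the previous term dominates. Otherwise, let $\nu=\lfloor n_l/8\rfloor$ and $N=\lfloor10^{-5}\nu/(3\varepsilon)\rfloor$. For small $\varepsilon_0$ we have $\nu\ge1/(16\varepsilon)$, hence $\nu\le N\le\nu^2$ and $N8^{-\nu}\le10^{-5}$. Proposition V.2 gives an edge of weight at least $3\varepsilon$ with $\mathrm{TV}\le10^{-5}$. Thus $N^\star>N\gtrsim n_l/\varepsilon$.

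*The term $\tau_{22}$.* Put $d=\tau_{22}$ and
$$
1/h_\pm(z)=1\pm\tfrac1{25}z+\tfrac15z^d\pm\tfrac15z^{d+1}.
$$
These polynomials are within $11/25$ of $1$ on the closed disk, so the gains are below $2$. They arise from the Levinson recursion with reflection coefficients $1/5$ at order $d$, $\pm1/5$ at order $d+1$, and zero at all lower orders. For either sign, any $d$ consecutive samples are therefore independent with variance $(25/24)^2$. Lemma V.1 gives two networks in $\mathcal A(d)$ with $|A_{11}(1,2)|$ equal to $0$ and $1/25$, and with $\mathrm{TV}=0$ for $N\le d$. ∎

**Corollary V.4 (Sharp threshold for normal inference).** Let $n_l$ depend on $N$. An estimator that satisfies the conclusion of Theorem III.9 along every sequence of networks in $\mathcal G(n_l)$ exists if and only if $n_l=o(\sqrt N)$.

*Proof.* If $n_l=o(\sqrt N)$, use $\mu\le\kappa(m+n_l)$ and let $K\to\infty$ slowly enough in Theorem III.9.

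Otherwise, $n_l\ge c\sqrt N$ along a subsequence, for some $c>0$. Apply Proposition V.2 with $\nu=\lfloor c\sqrt N/8\rfloor$. Then $\mathrm{TV}\to0$, while the two values of $\sqrt NA_{11}(1,2)$ stay a fixed distance apart. No statistic can be asymptotically standard normal about both values. ∎

**Remark V.5 (Short latent cycles suffice).** A change of latent coordinates affects neither $H$ nor $A_{11}$. Putting $A_{22}$ in real Schur form shows that the lower bound $n_l/\varepsilon$ holds even when every latent cycle has length at most two. □

## VI. Conclusions

We have determined the number of samples needed to separate direct from latent-mediated interactions in Gaussian networks with passive latent nodes and bounded gain. No stability margin is needed. Up to order $\sqrt N$ latent nodes leave the rate $N^{-1/2}$ intact, and beyond that the worst-case error grows as $n_l/N$. One estimator, with no model order to select, attains this rate. It also attains $N^{-1/2}$ on undirected networks with any number of latent nodes. Acyclic latent subnetworks lie between these two cases.

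Our constants depend on the gain and on the number of manifest nodes, and we have not optimized this dependence. The logarithmic gap in the acyclic case and the extension to non-Gaussian inputs remain open.

## References

[1] E. Nozari, Y. Zhao, and J. Cortés, "Network identification with latent nodes via auto-regressive models," arXiv:1601.04179, 2016.

[2] D. Hayden, Y. Yuan, and J. Gonçalves, "Network identifiability from intrinsic noise," *IEEE Trans. Automatic Control*, 2017.

[3] P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf, "Causal inference by identification of vector autoregressive processes with hidden components," *ICML*, 2015.

[4] S. Salehkaleybar, J. Etesami, N. Kiyavash, and K. Zhang, "Learning vector autoregressive models with latent processes," *AAAI*, 2018.

[5] K. N. Berk, "Consistent autoregressive spectral estimates," *Ann. Statist.*, 1974.

[6] R. Lewis and G. C. Reinsel, "Prediction of multivariate time series by autoregressive model fitting," *J. Multivariate Anal.*, 1985.

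[7] A. Tsiamis and G. J. Pappas, "Finite sample analysis of stochastic system identification," *IEEE CDC*, 2019.

[8] B. Lee and A. Lamperski, "Non-asymptotic closed-loop system identification using autoregressive processes and Hankel model reduction," *IEEE CDC*, 2020.

[9] H. Lee, "Improved rates for prediction and identification of partially observed linear dynamical systems," arXiv:2011.10006, 2020.

[10] P. Rashidinejad, J. Jiao, and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," *NeurIPS*, 2020.

[11] M. Vu, A. Y. Lokhov, and M. Vuffray, "Symmetric linear dynamical systems are learnable from few observations," arXiv:2512.05337, 2025.

[12] H. T. Davis and R. H. Jones, "Estimation of the innovation variance of a stationary time series," *J. Amer. Statist. Assoc.*, 1968.

[13] E. J. Hannan and D. F. Nicholls, "The estimation of the prediction error variance," *J. Amer. Statist. Assoc.*, 1977.

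[14] R. Mohanty and M. Pourahmadi, "Estimation of the generalized prediction error variance of a multiple time series," *J. Amer. Statist. Assoc.*, 1996.

[15] M. Dhamala, G. Rangarajan, and M. Ding, "Estimating Granger causality from Fourier and wavelet transforms of time series data," *Phys. Rev. Lett.*, 2008.

[16] G. T. Wilson, "The factorization of matricial spectral densities," *SIAM J. Appl. Math.*, 1972.

[17] T. T. Cai and Z. Guo, "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *Ann. Statist.*, 2017.

[18] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," *ICML*, 2018.

[19] P. Jain, S. Kowshik, D. Nagaraj, and P. Netrapalli, "Streaming linear system identification with reverse experience replay," *NeurIPS*, 2021.

[20] O. Herrmann, "On the approximation problem in nonrecursive digital filter design," *IEEE Trans. Circuit Theory*, 1971.

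[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] B. Djehiche, O. Mazhar, and C. R. Rojas, "Finite impulse response models: A non-asymptotic analysis of the least squares estimator," *Bernoulli*, 2021.

## Appendix

The following Fourier argument is similar to those of [9], [23]. It uses the Hanson–Wright inequality [22, Sec. 6.2]: for a standard Gaussian vector $X$ and a real matrix $Q$, with probability at least $1-2e^{-t}$,
$$
|X^TQX-\operatorname{tr}Q|\lesssim\|Q\|_F\sqrt t+\|Q\|t .
$$

**Lemma A.1.** There is $c_0$, depending only on $m$ and $\kappa$, with the following property. If $t\ge1$ and $\mathcal I$ is an interval of $W\ge c_0\tau t$ integers, then, with probability at least $1-c_0\tau e^{-t}$,
$$
\tfrac12\kappa^{-2}I\preceq\frac1W\sum_{k\in\mathcal I}\xi(k)\xi(k)^T\preceq2\kappa^2I .
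$$

*Proof.* For an interval $\mathcal J$, let $y_{\mathcal J}$ equal $y$ on $\mathcal J$ and zero elsewhere. Build $\xi_{\mathcal J}$ from $y_{\mathcal J}$ as $\xi$ is built from $y$, and put $T_{\mathcal J}=\sum_{k\in\mathbb Z}\xi_{\mathcal J}(k)\xi_{\mathcal J}(k)^T$. This matrix is block Toeplitz, with blocks $s_j=\sum_ky_{\mathcal J}(k+j)y_{\mathcal J}(k)^T$ for $|j|<\tau$.

Its symbol is $\hat y\hat y^*$, where $\hat y(z)=\sum_{k\in\mathcal J}y(k)z^k$. The covariance bounds on $y$ therefore give
$$
\kappa^{-2}|\mathcal J|I\preceq\mathbb ET_{\mathcal J}\preceq\kappa^2|\mathcal J|I .
$$
Furthermore,
$$
\|T_{\mathcal J}-\mathbb ET_{\mathcal J}\|\le\Big\|\sum_{|j|<\tau}(s_j-\mathbb Es_j)z^j\Big\|_\infty .
$$
By Bernstein's inequality for trigonometric polynomials, this supremum is at most twice the maximum over $8\tau$ equally spaced points.

At each point, the real and imaginary parts of each entry are centered quadratic forms in $(y(k))_{k\in\mathcal J}$. Their matrices have norm at most $2\tau$ and squared Frobenius norm at most $2\tau|\mathcal J|$. The Hanson–Wright inequality and a union bound give
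$$
\|T_{\mathcal J}-\mathbb ET_{\mathcal J}\|\lesssim\sqrt{\tau|\mathcal J|t}+\tau t
$$
with probability at least $1-32m^2\tau e^{-t}$.

Now let $\mathcal J$ be $\mathcal I$ extended by $\tau-1$ points to the left. Let $\mathcal J'$ and $\mathcal J''$ be its first and last $\tau-1$ points. Then $\xi_{\mathcal J}(k)$ equals $\xi_{\mathcal J'}(k)$ before $\mathcal I$, equals $\xi(k)$ on $\mathcal I$, and equals $\xi_{\mathcal J''}(k)$ after $\mathcal I$. Hence
$$
T_{\mathcal J}-T_{\mathcal J'}-T_{\mathcal J''}\preceq\sum_{k\in\mathcal I}\xi(k)\xi(k)^T\preceq T_{\mathcal J}.
$$
Applying the preceding bounds to the three intervals proves the claim for large $c_0$. ∎
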